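# Complete Cyclic Proofs for Inductive Entailments with Noetherian Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a cyclic proof system for entailments between inductive predicates with quantifier-free first-order constraints. It is sound for all inductive systems. It is complete when the right-hand side can be unfolded within a finite set of atoms and the left-hand rules are continuous for a class of constraints without infinite descending chains. The first-order systems covered by the completeness theorem of Iosif and Serban correspond to the trivial class $\{\top,\bot\}$.

Larger classes admit overlapping and filtering constraints. Suppose that the left rules build terms and test disequations, and that the right rules use only equations. We obtain completeness in every equationally Noetherian algebra, provided that right subgoals are aligned with left ones. In the Herbrand interpretation, alignment is unnecessary if the right predicates are unary and recur on proper subterms. Both Herbrand entailment problems are Ackermann-complete. Both become undecidable with equality tests on the left or disequations on the right.

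## 1 Introduction

Data types, tree automata and the reachable states of programs can all be described by inductive definitions. Comparing two such descriptions is an *entailment* problem: does the least solution of one predicate lie within that of another? Cyclic proofs [2] certify entailments by infinite descent, closing a branch when it returns to a goal met earlier. Valid entailments are not recursively enumerable, so a proof system can be complete only for a restricted class of definitions.

Iosif and Serban [10] identified such a class. They require the system to be *ranked*, *non-filtering* and *non-overlapping*, and to have *finite variable instantiation*. Under these restrictions, constraints behave like the letters read by a tree automaton. A rule never inspects the values of its subgoals, and two constraints describe either the same goal values or disjoint ones. This excludes, for instance, any system that uses both patterns $f(x,y)$ and $f(x,x)$.

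In this paper we observe that non-filtering and non-overlapping together express continuity in the indiscrete topology, and we show that any Noetherian class of closed sets suffices. This needs two changes to the calculus. The split rule works with sections of the right-hand side, and the infinite descent rule may combine several earlier goals. The results are as follows.

1. In every interpretation, the calculus is sound without any ranking assumption. It is complete under two conditions, *finite expansion* and *continuity* (Theorems 1 and 2). Both follow from the restrictions of [10], in the form used in their completeness proof (Proposition 1).
2. Let the left rules compute their goal by terms and filter by disequations, and let the right rules be equational. In any equationally Noetherian algebra, the calculus is complete if each right subgoal has the same arguments as some left subgoal (Theorem 3). Constraints may overlap, both sides may filter, and no ranking is needed.
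3. In the Herbrand interpretation, the condition on subgoals can also be dropped when the right predicates are unary and recur on proper subterms. Left predicates may have any arity (Theorem 4).
4. Both Herbrand classes are Ackermann-complete (Theorem 5). Each of four natural relaxations excludes every sound and complete effective proof system (Theorem 6).

### Related Work

The division of a proof into unfolding, reduction and split steps comes from [10], whose split rule derives from the inclusion algorithm of Holík et al. [9]. Complete cyclic systems were later obtained for Separation Logic by Tatsuta, Nakazawa and Kimura [18] and by Echenim and Peltier [6]. We extend the first-order theorem of [10] and do not treat heaps.

The closest decidability results for trees are those of Godoy and Giménez [7] and Creus et al. [4]. They decide inclusion between homomorphic images of regular tree languages, and show that it is EXPTIME-complete. Their method complements an automaton with equality tests into one with disequality tests, so the asymmetry between the two sides is already present there. In our terms, their left predicates are unary. We allow any arity, which makes the problem non-primitive recursive, and we obtain cyclic proofs.

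Descending chain arguments are well established in program analysis. Müller-Olm and Seidl [14] use them for polynomial programs with disequality guards. Müller-Olm, Rüthing and Seidl [13] use them for positive combinations of Herbrand equalities, and show that equality guards cause undecidability. These works correspond to rules with at most one subgoal and a non-recursive right-hand side. Goubault-Larrecq [8] gives the topological formulation for transition systems on which our notion of continuity is modelled.

Seidl, Maneth and Kemper [17] handle branching recursion by enumerating polynomial invariants and counterexamples. Our split lemma plays the role of their treatment of Cartesian products. Covering a goal by several earlier ones is familiar from backward reachability; Tsukada and Unno [19] relate model checking to cyclic proof search. Our complexity analysis follows the pattern of Benedikt et al. [1], with controlled chains for the upper bound and reset counters for the lower bound.

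## 2 Preliminaries

We fix a many-sorted signature and an interpretation $\mathcal I$ with nonempty sorts. Adding constants if necessary, we assume that every element is the value of a ground term. A *constraint* is a quantifier-free formula over this signature. We call $\mathcal I$ *effective* if the signature is recursive and validity of constraints is decidable.

### 2.1 Systems of Inductive Definitions

*Predicates* are additional relation symbols of positive arity. An *atom* is a predicate applied to terms. A *system* is a finite set of *rules*

$$\rho:\qquad p(\mathbf x)\leftarrow\phi,\ p_1(\mathbf x_1),\ldots,p_n(\mathbf x_n)\qquad(n\ge0),\tag{1}$$

where $\phi$ is a constraint. The *goal variables* $\mathbf x$ and the *subgoal variables* $\mathbf x_1,\ldots,\mathbf x_n$ are all distinct. Any other variable of $\phi$ is *local*. Terms written in a goal or subgoal abbreviate equations in the constraint.

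An *unfolding tree* is a finite tree in which each node carries a rule and a valuation satisfying its constraint. The *value* of a node is that of its goal variables. At a node with rule (1), the $i$-th child has goal predicate $p_i$, and its value is that of $\mathbf x_i$. Let $\mu^k(p)$ be the set of root values of unfolding trees for $p$ with at most $k$ nodes on each branch. Then $\mu^0(p)=\emptyset$, and the least solution is $\mu(p)=\bigcup_k\mu^k(p)$.

A *problem* consists of a system and predicates $p_0,q_1,\ldots,q_m$ with the same argument sorts. It is *valid* if $\mu(p_0)\subseteq\bigcup_j\mu(q_j)$. The predicates and rules reachable from $p_0$ are called *left*. Those reachable from the $q_j$ are called *right*.

A *positive formula* is built from constraints and atoms by $\wedge$ and $\vee$. We use two consequence relations.

- $F\models G$ means that $F$ implies $G$ under every valuation, when predicates denote their least solutions.
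- $F\Vdash G$ means that $F$ implies $G$ under every valuation and every assignment of truth values to atoms. Syntactically distinct atoms are treated as independent.

The second relation implies the first. It is decidable when $\mathcal I$ is effective.

### 2.2 Noetherian Classes

**Definition 1.** A *Noetherian class* is a set of constraints, called *closed*, such that:

1. it contains $\top$ and $\bot$, and is stable under equivalence in $\mathcal I$, conjunction, disjunction, injective renaming, and substitution of ground terms;
2. for each tuple $\mathbf x$, the sets defined by closed constraints $C(\mathbf x)$ contain no infinite strictly descending chain.

The *trivial class* consists of the constraints equivalent to $\top$ or $\bot$.

An interpretation is *equationally Noetherian* if, for each $\mathbf x$, the solution sets of finite systems of equations in $\mathbf x$ contain no infinite strictly descending chain. By Hilbert's basis theorem, examples include fields, $(\mathbb Z,+)$, and free monoids of finite rank, which embed into integer matrices. The next lemma is standard. We include its proof because the complexity analysis reuses it.

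**Lemma 1.** *If $\mathcal I$ is equationally Noetherian, the constraints equivalent to positive Boolean combinations of equations form a Noetherian class $\mathcal C_{\mathrm{eq}}$.*

### 2.3 Canonical Interpretation

Let $\Sigma$ be a finite one-sorted signature of *constructors*, containing a constant $c$. The Herbrand interpretation $\mathcal H$ has the ground constructor terms as its elements.

We add *selectors* $\pi_i$, for $i$ up to the largest arity. The selector $\pi_i$ returns the $i$-th immediate subterm of its argument, or $c$ if there is none. Selectors are first-order definable and the first-order theory of finite terms is decidable [3], so $\mathcal H$ is effective.

For a position $u=i_1\cdots i_k$, the term $\pi_u(x)=\pi_{i_k}(\cdots\pi_{i_1}(x))$ is a *path* of length $k$. A *$d$-term* is built by constructors from paths of length at most $d$. Every term simplifies to a $d$-term, with $d$ bounded by its size. Let $\mathcal C_d$ consist of the constraints equivalent to positive Boolean combinations of equations between $d$-terms.

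**Lemma 2.** *Each $\mathcal C_d$ is a Noetherian class and is stable under substitution of constructor terms.*

## 3 Cyclic Proofs for Inductive Entailments

### 3.1 Inference Rules

A *sequent* is written $\Gamma\vdash F$, where $F$ is a positive formula. The list $\Gamma$ contains at most one constraint, together with atoms on disjoint tuples of distinct variables. The sequent is *valid* if $\bigwedge\Gamma\models F$. It is *basic* if it has the form $p(\mathbf x)\vdash F$, with all variables of $F$ in $\mathbf x$. A problem is represented by the sequent $p_0(\mathbf x)\vdash\bigvee_jq_j(\mathbf x)$.

An *expansion step under $\phi$* replaces an occurrence of an atom $q(\mathbf t)$ by one of the following:

- an atom $q(\mathbf t')$ such that $\phi\models\mathbf t\approx\mathbf t'$;
- a finite, possibly empty, disjunction of formulae $(\psi\wedge\bigwedge_jr_j(\mathbf y_j))\theta$. For each disjunct, $q(\mathbf y)\leftarrow\psi,r_1(\mathbf y_1),\ldots,r_k(\mathbf y_k)$ is a rule and $\theta$ is a substitution with $\mathbf y\theta=\mathbf t$.

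We write $F\rightsquigarrow_\phi F'$ for a finite sequence of such steps. It implies $\phi\wedge F'\models F$.

Let $G(\mathbf x_1,\ldots,\mathbf x_n)$ be a positive formula in which each atom contains variables from exactly one tuple. An *$i$-section* of $G$ is obtained in two steps. First assign a truth value to each atom over a tuple other than $\mathbf x_i$. Then replace the variables of those tuples by ground terms.

The calculus has five rules.

$$(\mathrm{LU})\quad\frac{\big\langle\,\phi,p_1(\mathbf x_1),\ldots,p_n(\mathbf x_n)\vdash F\,\big\rangle_{\rho}}{p(\mathbf x)\vdash F}$$

There is one premise for each rule $\rho$ of $p$, with fresh subgoal and local variables.

$$(\mathrm{RU})\quad\frac{\phi,\Gamma\vdash F'}{\phi,\Gamma\vdash F}\ \ F\rightsquigarrow_\phi F'
\qquad\qquad
(\mathrm{RD})\quad\frac{\Gamma\vdash G}{\phi,\Gamma\vdash F}\ \ \phi\wedge G\Vdash F$$

$$(\mathrm{SP})\quad\frac{\big\langle\,p_i(\mathbf x_i)\vdash G'\,\big\rangle_{i\le n,\ G'\in\mathcal G_i}}{p_1(\mathbf x_1),\ldots,p_n(\mathbf x_n)\vdash G}\ \ \bigwedge_{i\le n}\bigwedge\mathcal G_i\Vdash G$$

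Each $\mathcal G_i$ is a finite set of $i$-sections of $G$. For $n=0$, this rule is an axiom.

$$(\mathrm{ID})\quad\frac{}{p(\mathbf x)\vdash F}\ \ \bigwedge_{j\le k}F_j[\mathbf x/\mathbf y_j]\Vdash F$$

The *pivots* $p(\mathbf y_j)\vdash F_j$, for $j\le k$, must be basic conclusions of (LU) on the path from the root to this leaf.

A *proof* is a finite tree of rule instances with no open premise.

**Example 1.** Consider the following system over $\mathcal H$.

$$\begin{array}{ll}
p_0(y)\leftarrow p(x,y)&\qquad q(b)\leftarrow\top\\
p(a,b)\leftarrow\top&\qquad q(f(b,a))\leftarrow\top\\
p(y,f(y,x))\leftarrow p(x,y)&\qquad q(f(f(u,v),u))\leftarrow q(f(u,v))
\end{array}$$

The left side generates Fibonacci trees. The right side filters its subgoal and compares subterms at different depths.

Call a sequence (LU), (RU), (RD), (SP) a *round*. One round reduces $p_0(z)\vdash q(z)$ to $p(x,y)\vdash q(y)$. In the next round the base case closes, and the recursive case expands $q(f(y,x))$. This leaves $p(x,y)\vdash J$, where

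$$J=(x\approx a\wedge y\approx b)\vee\big(y\approx f(x,\pi_2(y))\wedge q(y)\big).$$

In the third round the base case satisfies the first disjunct. The recursive case turns $J$ into $q(f(y,x))$, which expands to $J$ again. Rule (ID) closes the proof. ∎

### 3.2 Restricting the Set of Constraints

The first restriction says that finitely many right-hand atoms suffice to follow an unfolding of the left-hand side.

**Definition 2.** A problem has *finite expansion* if each left predicate $p$ has a finite set $A_p(\mathbf x)$ of non-ground atoms, with right predicates and variables in $\mathbf x$, such that:

1. $q_1(\mathbf x),\ldots,q_m(\mathbf x)\in A_{p_0}(\mathbf x)$;
2. for each left rule $\rho$ as in (1) and each $\alpha\in A_p(\mathbf x)$, there is a formula $M_{\rho,\alpha}$ over the variables of $\rho$, with atoms in $\bigcup_iA_{p_i}(\mathbf x_i)$, such that $\alpha\rightsquigarrow_\phi M_{\rho,\alpha}$ and $\phi\wedge\alpha\models M_{\rho,\alpha}$.

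The constraints $\psi\theta$ introduced by these expansions are the *guards* of $\rho$.

Write $F_\rho$ for the result of replacing each $\alpha\in A_p(\mathbf x)$ in $F$ by $M_{\rho,\alpha}$. Then

$$F\rightsquigarrow_\phi F_\rho\qquad\text{and}\qquad\phi\models F\leftrightarrow F_\rho.\tag{2}$$

The second restriction says that eliminating a left constraint produces closed constraints.

**Definition 3.** A problem with a chosen finite expansion is *continuous* for a Noetherian class if the following holds. Take any left rule $\rho$ as in (1), and any $\chi=C\vee\gamma_1\vee\cdots\vee\gamma_k$, where $k\ge0$, $C(\mathbf x)$ is closed, and the $\gamma_j$ are guards of $\rho$. Then there is a closed constraint $\chi^\rho(\mathbf x_1,\ldots,\mathbf x_n)$ such that:

1. $\phi\wedge\chi^\rho\models\chi$;
2. every tuple in $\mu(p_1)\times\cdots\times\mu(p_n)$ that falsifies $\chi^\rho$ extends to a model of $\phi\wedge\neg\chi$.

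We now compare these conditions with [10], where rules have no local variables. Consider a rule (1) and a rule $q(\mathbf x)\leftarrow\psi,r_1(\mathbf y_1),\ldots,r_k(\mathbf y_k)$ that share only their goal variables. Put $\mathbf y=\mathbf y_1\cdots\mathbf y_k$. Let $\Theta$ be the finite set of substitutions that send each $\mathbf y_j$ to some $\mathbf x_i$ of the same sorts, and let $\mathrm{Sk}=\{\theta\in\Theta\mid\phi\models\psi\theta\}$. Besides ranking, the restrictions of [10] are:

- *Non-filtering:* every tuple in $\prod_i\mu(p_i)$ extends to a model of $\phi$.
- *Non-overlapping:* if $\phi\wedge\psi$ is satisfiable, then $\phi\models\exists\mathbf y.\psi$.
- *Finite variable instantiation (fvi):* if $\phi\models\exists\mathbf y.\psi$, then $\phi\wedge\psi\models\bigvee_{\theta\in\mathrm{Sk}}\mathbf y\approx\mathbf y\theta$.

We state fvi as it is used in their completeness proof, where the substitutions in $\mathrm{Sk}$ account for all Skolem witnesses.

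**Proposition 1.** *Every problem over a non-filtering, non-overlapping system with fvi has finite expansion and is continuous for the trivial class.*

### 3.3 Soundness and Completeness

**Soundness.** Descent is measured by the height of left unfolding trees, so no order on values is needed.

**Theorem 1.** *For every system and interpretation, every provable sequent is valid.*

**Completeness.** Fix a problem that has finite expansion and is continuous for a Noetherian class. For each left predicate $p$, let $\mathcal L_p$ be the set of positive combinations of closed constraints in $\mathbf x$ and atoms of $A_p(\mathbf x)$. We identify formulae that differ by a renaming of $\mathbf x$.

Let $X_p$ be the set of pairs consisting of a value for $\mathbf x$ and a truth assignment to $A_p(\mathbf x)$. Each $F\in\mathcal L_p$ defines a subset $[F]$ of $X_p$.

**Lemma 3.** *The sets $[F]$, for $F\in\mathcal L_p$, contain no infinite strictly descending chain. Every intersection of such sets equals the intersection of finitely many of them.*

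The next lemma allows the right-hand side to be split even when its constraints relate different subgoals.

**Lemma 4.** *Let $p_1,\ldots,p_n$ be left predicates. Let $G$ be a positive combination of closed constraints in $\mathbf x_1,\ldots,\mathbf x_n$ and atoms of $\bigcup_iA_{p_i}(\mathbf x_i)$. If $p_1(\mathbf x_1),\ldots,p_n(\mathbf x_n)\vdash G$ is valid, it follows by (SP) from valid sequents $p_i(\mathbf x_i)\vdash G'$ with $G'\in\mathcal L_{p_i}$.*

**Theorem 2.** *In any interpretation, let a problem have finite expansion and be continuous for some Noetherian class. If it is valid, it has a proof in which every branch follows the strategy*

$$(\mathrm{LU}\cdot\mathrm{RU}\cdot\mathrm{RD}\cdot\mathrm{SP})^*\cdot\mathrm{ID}?$$

**Corollary 1.** *If $\mathcal I$ is effective, validity is decidable for problems satisfying the hypotheses of Theorem 2, given the sets $A_p$ and the formulae $M_{\rho,\alpha}$.*

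We do not claim that Definitions 2 and 3 are decidable in general. The next section gives sufficient conditions that can be checked.

## 4 Inductive Entailments with Equational Constraints

### 4.1 Restricting the Set of Constraints

**Definition 4.** A rule is *constructive* if its constraint is $\mathbf x\approx\mathbf t\wedge\neg D$, where $D$ is a possibly empty disjunction of equations and no goal variable occurs in $\mathbf t$ or $D$. A rule is *equational* if its constraint is a conjunction of equations. Over $\mathcal H$, selectors may occur in $D$, but not in $\mathbf t$ or in an equational rule.

A constructive rule may copy, permute and discard the arguments of its subgoals.

Over $\mathcal H$ with at least two constructors, this form covers every equational rule that passes the effective non-filtering test of [10], namely $\forall\mathbf x_1\ldots\mathbf x_n\exists\mathbf x.\phi$. Indeed, a most general unifier of such a $\phi$ must send the subgoal variables to distinct variables. It therefore expresses $\mathbf x$ by terms in subgoal and local variables.

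**Definition 5.** A problem is *aligned* if its right rules have no local variables and, in the notation of §3.2,

$$\phi\wedge\psi\models\bigvee_{\theta\in\Theta}\mathbf y\approx\mathbf y\theta$$

for every left rule and right rule with the same goal sorts.

A problem over $\mathcal H$ is *monadic* if every right rule has the form $q(t)\leftarrow r_1(s_1),\ldots,r_k(s_k)$, where $t$ is a constructor term and each $s_j$ is a proper subterm of $t$.

Alignment follows from non-overlapping and fvi, but places no condition on how constraints overlap. It is decidable in every effective interpretation. In a monadic problem, variables may repeat in $t$, and left predicates may have any arity. Example 1 is monadic.

Over $\mathcal H$ we adopt one convention. Before proof search, each local variable $z$ of a left rule receives a subgoal $\mathit{all}(z)$. This fresh predicate has the rules

$$\mathit{all}(f(z_1,\ldots,z_k))\leftarrow\mathit{all}(z_1),\ldots,\mathit{all}(z_k)\qquad(f\in\Sigma).$$

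No least solution changes, and the left rules then have no local variables. Alignment is required only of the original rules.

### 4.2 Completeness

**Lemma 5.** *Aligned problems have finite expansion. So do monadic problems with constructive left rules. In both cases the sets $A_p$ and the formulae $M_{\rho,\alpha}$ are computable in elementary time.*

**Lemma 6.** *Let a problem have constructive left rules, equational right rules and finite expansion. In an equationally Noetherian interpretation it is continuous for $\mathcal C_{\mathrm{eq}}$. Over $\mathcal H$ it is continuous for some $\mathcal C_d$.*

These two lemmas, with Theorems 1 and 2 and Corollary 1, immediately give the next two theorems.

**Theorem 3.** *Let $\mathcal I$ be equationally Noetherian. An aligned problem with constructive left rules and equational right rules is valid if and only if it has a proof. If $\mathcal I$ is also effective, validity of these problems is decidable.*

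Both statements apply to the field of algebraic numbers, to $(\mathbb Z,+)$, and to free monoids of finite rank, whose existential theory is decidable by Makanin's theorem [11].

**Theorem 4.** *Over $\mathcal H$, let a problem have constructive left rules and equational right rules, and be aligned or monadic. Then it is valid if and only if it has a proof, and validity is decidable. The proof may use selectors and the predicate $\mathit{all}$.*

In the proofs built for Theorem 4, the premise of (RD) is $D\vee F[\mathbf t/\mathbf x]$, up to propositional equivalence. Thus (RD) never guesses an invariant. The only choices that matter are the sections in (SP).

**Example 2.** Let a homomorphism send each symbol $f$ to a term $t_f(z_1,\ldots,z_k)$, and take a tree automaton with no empty state. For each transition $f(r_1,\ldots,r_k)\to q$, form the rule with goal $q(t_f)$ and a subgoal $r_i(z_i)$ for each $z_i$ occurring in $t_f$. Eliminating chain rules $q(z)\leftarrow r(z)$ gives a monadic right-hand side that defines the homomorphic image of the language.

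A total deterministic top-down tree transducer with $k$ states gives constructive rules for a $k$-ary predicate, which holds of the outputs of all states on a common input. Hence it is decidable whether the range of such a transducer is included in a homomorphic image of a regular tree language. ∎

### 4.3 Complexity and Undecidability

Put $g_0(x)=x+1$ and $g_{k+1}(x)=g_k^{x+1}(x)$, where the exponent denotes iteration. The class ACKERMANN consists of the problems decidable in time $g_{f(N)}(f(N))$ on inputs of size $N$, for some primitive recursive $f$. Hardness refers to primitive recursive reductions [15]. The signature is part of the input.

**Theorem 5.** *Validity is ACKERMANN-complete for each of the two classes in Theorem 4. For aligned problems, hardness holds even for ranked, non-filtering systems without disequations.*

Thus overlapping constraints alone account for the lower bound.

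**Theorem 6.** *The valid problems are not recursively enumerable if Theorem 4 is relaxed in any one of the following ways.*

1. *In either class, left rules may test an equation between subgoal variables.*
2. *In either class, right rules may test a disequation between variables.*
3. *In the monadic class, one right predicate may be binary, with subgoal arguments still proper subterms of goal arguments.*
4. *In the monadic class, subgoal arguments need not be subterms of the goal argument.*

*Moreover, Theorem 3 fails for some effective interpretation that is not equationally Noetherian.*

## 5 Conclusions

Cyclic proofs for first-order inductive entailments remain complete when the non-filtering and non-overlapping restrictions are replaced by continuity for a Noetherian class, provided the right-hand side has finite expansion. Soundness needs no ranking. For constructive left rules and equational right rules, this gives decidable classes over terms, words and numbers, and the two classes over terms are Ackermann-complete. We leave open the exact complexity for each fixed arity of the left predicates.

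## A Additional Material

### A.1 Proof of Lemma 1

Stability is immediate. For the chain condition, fix $\mathbf x$ and write $\mathrm{Sol}(E)$ for the solution set of a system $E$. Every closed set has the form $Z=\bigcup_{l\le k}\mathrm{Sol}(E_l)$.

A finite multiset $\mathcal E$ of solvable systems represents the union of their solution sets. To *refine $\mathcal E$ by $Z$*, treat each $E\in\mathcal E$ as follows:

- if $\mathrm{Sol}(E)\subseteq Z$, keep $E$;
- otherwise, replace $E$ by the solvable systems among $E\cup E_1,\ldots,E\cup E_k$.

The result represents the intersection of the old set with $Z$. Each replacement has strictly fewer solutions than $E$, since its solutions lie in $Z$. If the represented set shrinks, at least one system is replaced.

Start from the multiset containing only the empty system, and refine along a strictly descending chain. After the first step, every step strictly decreases the multiset of solution sets in the multiset extension of inclusion. The multiset extension of a well-founded order is well-founded [5], so the chain is finite. ∎

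### A.2 Proof of Lemma 2

Let $t$ be a constructor term and $|u|\le d$. Then $\pi_u(t)$ simplifies to a subterm of $t$, to $c$, or to a path of length at most $d$ on a variable of $t$. This proves stability under substitution of constructor terms, and hence of ground terms. The other stability conditions are clear.

Let $E$ be a solvable system of constructor equations in variables $\mathbf w$, with most general unifier $\sigma$. Define $\dim E\in\{0,\ldots,|\mathbf w|\}$ as the number of variables in $\mathbf w\sigma$. We claim that

$$E\subseteq E'\ \text{ and }\ \emptyset\ne\mathrm{Sol}(E')\subsetneq\mathrm{Sol}(E)\quad\Longrightarrow\quad\dim E'<\dim E.\tag{3}$$

Indeed, $E'$ has a most general unifier $\sigma\tau$, where $\tau$ is an idempotent most general unifier of $E'\sigma$ that introduces no variable. The solution sets differ, so $\tau$ is not the identity. It therefore eliminates a variable of $\mathbf w\sigma$.

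By (3), the term algebra without selectors is equationally Noetherian. Now fix $\mathbf x$, and regard the finitely many paths of length at most $d$ on $\mathbf x$ as independent variables $\mathbf w$. Each set defined in $\mathcal C_d$ is the inverse image of a positive combination of constructor equations in $\mathbf w$, under the map that evaluates the paths. An infinite strictly descending chain of inverse images would give, by successive intersections, one among these combinations. This contradicts Lemma 1. ∎

### A.3 Proof of Proposition 1

Let $A_p(\mathbf x)$ consist of all well-sorted atoms $q(\mathbf x)$ with $q$ a right predicate. Let $M_{\rho,q(\mathbf x)}$ be the disjunction of $(\psi\wedge\bigwedge_jr_j(\mathbf y_j))\theta$ over the rules of $q$ and all $\theta\in\mathrm{Sk}$.

Suppose that $\phi\wedge q(\mathbf x)$ holds. Then the body of some rule of $q$ holds for some value of $\mathbf y$. Non-overlapping gives $\phi\models\exists\mathbf y.\psi$. By fvi, this value is that of $\mathbf y\theta$ for some $\theta\in\mathrm{Sk}$. Hence $M_{\rho,q(\mathbf x)}$ holds, which proves finite expansion.

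Every guard is implied by $\phi$. If $\chi$ contains a guard, or if $C\equiv\top$, take $\chi^\rho=\top$. Otherwise $\chi\equiv\bot$, and we take $\chi^\rho=\bot$. In that case, condition 2 of Definition 3 is exactly non-filtering. ∎

### A.4 Proof of Theorem 1

Call a sequent *$k$-valid* if it holds when its left atoms are read in $\mu^k$ and its right atoms in $\mu$. Fix a proof. We show by induction on $k$ that all its sequents are $k$-valid.

First consider the conclusions of (LU). They are $0$-valid because $\mu^0$ is empty. For $k>0$, their premises are $(k-1)$-valid by induction. Every element of $\mu^k(p)$ is produced by a rule from elements of $\mu^{k-1}$, so these conclusions are $k$-valid.

All pivots are conclusions of (LU). Since $\Vdash$ implies $\models$, the conclusions of (ID) are $k$-valid too. Finally, (RU), (RD) and (SP) preserve $k$-validity by their side conditions. An inner induction on the height of subproofs covers all remaining sequents.

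A sequent that is $k$-valid for all $k$ is valid. ∎

### A.5 Proof of Lemma 3

Fixing the truth values of the atoms turns a formula of $\mathcal L_p$ into a closed constraint. There are finitely many truth assignments, and a descending chain stabilizes for each of them. Hence it stabilizes.

If an intersection differed from all its finite subintersections, adding suitable members one at a time would give an infinite strictly descending chain. ∎

### A.6 Proof of Lemma 4

The formula $G$ defines a set $[G]\subseteq X_{p_1}\times\cdots\times X_{p_n}$. Let $P_i\subseteq X_{p_i}$ consist of the elements of $\mu(p_i)$, each paired with the actual truth values of the atoms at that element. Validity means that $P_1\times\cdots\times P_n\subseteq[G]$.

For $i=1,\ldots,n$ in turn, define

$$Z_i=\{\xi\in X_{p_i}\mid Z_1\times\cdots\times Z_{i-1}\times\{\xi\}\times P_{i+1}\times\cdots\times P_n\subseteq[G]\}.$$

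By construction, $Z_1\times\cdots\times Z_i\times P_{i+1}\times\cdots\times P_n\subseteq[G]$. The same inclusion for $i-1$ gives $P_i\subseteq Z_i$.

Every element is named by a ground term. Hence each choice of the coordinates other than $i$ determines an $i$-section of $G$, which belongs to $\mathcal L_{p_i}$. The set $Z_i$ is an intersection of sets defined by such sections. By Lemma 3, it is the intersection of those in a finite family $\mathcal G_i$.

The premises given by $\mathcal G_i$ are valid because $P_i\subseteq Z_i$. The side condition of (SP) is the inclusion $Z_1\times\cdots\times Z_n\subseteq[G]$. For $n=0$, the formula $G$ is a true ground constraint, and the rule applies without premises. ∎

### A.7 Proof of Theorem 2

Call $p(\mathbf x)\vdash F$ *good* if it is valid, $p$ is a left predicate, and $F\in\mathcal L_p$. The sequent of a valid problem is good.

*One round derives a good sequent from finitely many good sequents.* Apply (LU), and consider the premise for a rule $\rho$. By (2), rule (RU) replaces $F$ by $F_\rho$. Write $F_\rho$ in conjunctive normal form as $\bigwedge_j(\chi_j\vee\Delta_j)$. Here each $\chi_j$ is as in Definition 3, and each $\Delta_j$ is a disjunction of atoms from $\bigcup_iA_{p_i}(\mathbf x_i)$. Put

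$$G=\bigwedge_j(\chi_j^\rho\vee\Delta_j).$$

Condition 1 of Definition 3 gives $\phi\wedge G\Vdash F_\rho$. Thus (RD) applies, with premise $p_1(\mathbf x_1),\ldots,p_n(\mathbf x_n)\vdash G$.

Suppose that this premise is invalid. Then some tuple in $\prod_i\mu(p_i)$ falsifies both $\chi_j^\rho$ and $\Delta_j$, for some $j$. By condition 2, it extends to a model of $\phi\wedge\neg\chi_j$. The extension still falsifies $\Delta_j$, which mentions only subgoal variables. It therefore falsifies $F_\rho$, and hence $F$ by (2). But its goal value lies in $\mu(p)$, contradicting the validity of $p(\mathbf x)\vdash F$.

So the premise is valid, and Lemma 4 completes the round.

*Termination.* At each good sequent, apply (ID) if possible, and otherwise perform a round. The resulting tree is finitely branching. If it were infinite, König's lemma would give a branch with infinitely many rounds for one predicate $p$. Let $F_1,F_2,\ldots\in\mathcal L_p$ be their right-hand sides.

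At the $j$-th of these sequents, all earlier ones were available as pivots, and (ID) did not apply. Therefore

$$[F_1]\cap\cdots\cap[F_{j-1}]\not\subseteq[F_j].$$

The sets $[F_1\wedge\cdots\wedge F_j]$ thus descend strictly forever, contrary to Lemma 3. The tree is finite and is a proof of the stated shape. ∎

### A.8 Proof of Corollary 1

Proofs annotated with their expansion steps and pivots can be checked, and hence enumerated.

In parallel, enumerate the unfolding trees for $p_0$, with values written as ground terms. By (2), the truth values of the atoms $A_p$ at a node can be computed from its valuation and the truth values at its children. We can therefore check whether the root value is a counterexample.

By Theorems 1 and 2, exactly one of the two searches succeeds. ∎

### A.9 Proof of Lemma 5

*Aligned problems.* Use the construction of A.3, with $\Theta$ in place of $\mathrm{Sk}$. Alignment says that, under $\phi$, every witness for the body of a right rule is given by some $\theta\in\Theta$. This is the required implication. If the predicate $\mathit{all}$ was added, put $A_{\mathit{all}}=\emptyset$ and use only the original subgoals in $\Theta$.

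*Monadic problems.* Let $d$ bound the lengths of positions in the goals of right rules, and put

$$A_p(\mathbf x)=\{q(\pi_u(x))\mid q\text{ a right predicate},\ x\in\mathbf x,\ |u|\le d\}.$$

Consider a left rule with constraint $\phi=(\mathbf x\approx\mathbf t\wedge\neg D)$. By our convention, all variables of $\mathbf t$ are subgoal variables. One expansion step under $\phi$ turns $q(\pi_u(x))$ into $q(e)$, where $e$ has one of two forms:

- a path of length at most $d$ on a subgoal variable;
- a non-variable constructor term, which is either $c$ or a subterm of $\mathbf t$.

In the first case, $q(e)$ belongs to some $A_{p_i}(\mathbf x_i)$, and we stop.

In the second case, expand $q(e)$ with at most one disjunct for each rule $q(t')\leftarrow r_1(s_1),\ldots,r_k(s_k)$. Omit the rule if $t'$ and $e$ carry different constructors at a common position. Otherwise, choose a position $u_z$ in $t'$ for each variable $z$ of $t'$, and a nonempty position $u_j$ for each $s_j$. Instantiate $z$ by $\pi_{u_z}(e)$ and the $j$-th subgoal variable by $\pi_{u_j}(e)$, both simplified.

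This expansion is equivalent to $q(e)$. If the value of $e$ is an instance of $t'$, the rule is not omitted, and the selectors return exactly the values of its variables and subgoal arguments.

In a rule that is not omitted, $u_j$ either is a position of $e$ or passes through a variable of $e$. Hence $\pi_{u_j}(e)$ simplifies to a proper subterm of $e$, or to a path of length at most $d$ on a subgoal variable. Repeating the construction therefore terminates, with all atoms in $\bigcup_iA_{p_i}(\mathbf x_i)$.

The number $d$, the recursion depth and the branching degree are bounded by the input size. Both constructions take elementary time. ∎

### A.10 Proof of Lemma 6

Guards are instances of right constraints, so they are conjunctions of equations. Over $\mathcal H$, choose $d$ so that the finitely many guards and disjunctions $D$ belong to $\mathcal C_d$. In both settings, every $\chi$ of Definition 3 is then closed. So is

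$$B=D\vee\chi[\mathbf t/\mathbf x],$$

using Lemma 2 in the case of $\mathcal H$.

Substitute ground terms for the local variables of $B$ in all possible ways. By the chain condition, the conjunction of these instances is equivalent to a finite subconjunction, which we take as $\chi^\rho$. If there are no local variables, then $\chi^\rho=B$.

A valuation of the subgoal variables falsifies $\chi^\rho$ exactly when some values of the local variables make both $D$ and $\chi[\mathbf t/\mathbf x]$ false. This means precisely that it extends to a model of $\phi\wedge\neg\chi$. Both conditions of Definition 3 follow. ∎

### A.11 Proof of Theorem 5

**Upper bound.** Use the expansions of Lemma 5, and choose $d$ as in A.10; it is bounded by the input size $N$. Define the *weight* of a positive combination of equations and atoms as its number of leaves, regardless of the size of its terms. Let $K\ge2$ bound the weights of $\bigvee_jq_j(\mathbf x)$, of each $D$, and of each $M_{\rho,\alpha}$. Then $K$ is elementary in $N$.

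Suppose that the problem is invalid. Take an unfolding tree with the fewest nodes whose root value is a counterexample. Let $v_0,\ldots,v_{L-1}$ be a branch starting at the root, with values $\mathbf a_0,\ldots,\mathbf a_{L-1}$. We bound $L$.

*Step 1: formulae along the branch.* Put $F_0=\bigvee_jq_j(\mathbf x)$. If $v_i$ carries the rule $\rho$, let $F_{i+1}$ be the section of

$$D\vee(F_i)_\rho[\mathbf t/\mathbf x]$$

that gives the siblings of $v_{i+1}$ their values in the tree, and gives their atoms the actual truth values.

By (2), a tuple $\mathbf b$ falsifies $F_{i+1}$ exactly when $\rho$ applies to $\mathbf b$ and those siblings and produces a value that falsifies $F_i$. In particular, each $\mathbf a_i$ falsifies $F_i$.

Suppose that $i<j$ and that $v_i,v_j$ have the same predicate. Then $\mathbf a_j$ satisfies $F_i$. Otherwise we could replace the subtree at $v_i$ by the subtree at $v_j$ and recompute the values above it. By the equivalence just stated, this would give a smaller counterexample tree.

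All equations of $F_i$ simplify to equations between $d$-terms. If $F_i$ has weight $\ell$, then $F_{i+1}$ has weight at most $K+K\ell$. Hence $F_i$ has weight at most $(2K)^{i+1}$.

*Step 2: a decreasing sequence of vectors.* The *colour* of a node is its predicate $p$ together with the truth values of $A_p$ at its value. Substitute the truth values of $v_i$ into $F_i$, and regard paths as independent variables, as in A.2. The result defines a set $Z_i$ that is a union of at most $2^{(2K)^{i+1}}$ solution sets of constructor equations.

By Step 1, the vector of path values of $\mathbf a_j$ is outside $Z_j$, but belongs to $Z_i$ for every earlier $v_i$ of the same colour.

Keep one multiset of systems for each colour, initially containing only the empty system. At step $i$, refine the multiset of the colour of $v_i$ by $Z_i$, as in A.1. The represented set shrinks. By (3), at least one system is replaced by finitely many of smaller dimension, and all systems not replaced in this way are unchanged.

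Before step $i$, count the systems of each dimension in each multiset, listing higher dimensions first. Concatenate these lists into a vector $w_i\in\mathbb N^e$, where $e$ is elementary in $N$. The vectors decrease strictly in the lexicographic order. Their entries are at most

$$\prod_{j<i}2^{(2K)^{j+1}}\le n^{(2K)^i}\le g_3^i(n),\qquad\text{where }n=2^{2K}.$$

The last inequality holds because $g_3(x)\ge x^x\ge x^{2K}$ for $x\ge n$.

*Step 3: the length bound.* We use the following standard estimate. If $w_0>\cdots>w_{L-1}$ lexicographically in $\mathbb N^e$, and the entries of $w_i$ are at most $g_3^i(n)$, then

$$g_3^L(n)\le g_{e+3}(n).$$

For $e=0$ this holds because $L\le1$. In dimension $e+1$, split the sequence into at most $n+1$ blocks with constant first coordinate. For a block occupying positions $i,\ldots,i'-1$, the induction hypothesis gives $g_3^{i'}(n)\le g_{e+3}(g_3^i(n))$. Composing these bounds gives $g_3^L(n)\le g_{e+3}^{n+1}(n)=g_{e+4}(n)$, as required.

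Thus $L\le g_{e+3}(n)$. Left rules have no local variables, so an unfolding tree is determined by its rule labels. All trees up to this height can be enumerated and tested as in A.8, in time elementary in $N$ and the height. This places validity in ACKERMANN.

**Lower bound.** Consider machines with finitely many states and $k$ counters over $\mathbb N$, initially zero. A transition increments a counter, decrements a positive counter, or resets a counter to zero. Reachability of a given final state is coverability for reset nets, which is ACKERMANN-hard [16].

Take constructors $0$ and $s$, and a constructor $\tau$ of arity $2k+1$ for each transition $\tau$. In a tuple $\mathbf x=(h,a_1,b_1,\ldots,a_k,b_k)$, the components $a_j,b_j$ are numerals whose difference $a_j-b_j$ represents counter $j$. The component $h$ stores the previous tuple.

Let $\mathbf t_\tau$ be the updated list of numerals. An increment applies $s$ to $a_j$, a decrement applies $s$ to $b_j$, and a reset replaces both by $0$. The left rules are

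$$p_{\mathrm{init}}(0,\ldots,0)\leftarrow\top,\qquad p_{\ell'}(\tau(\mathbf x),\mathbf t_\tau)\leftarrow p_\ell(\mathbf x)\quad\text{for each transition }\tau:\ell\to\ell'.$$

The elements of $\mu(p_{\mathrm{fin}})$ encode all paths to the final state in the control graph, whether or not they are runs.

For the aligned class, use the right rules

$$q(\mathbf x)\leftarrow b_j\approx s(a_j),\qquad q(\mathbf x)\leftarrow h\approx\tau(\mathbf y),\ q(\mathbf y),$$

for all $j$ and $\tau$. On an encoded path, $q$ holds exactly when some counter takes the value $-1$ at some point. This happens exactly when the path is not a run. Hence $p_{\mathrm{fin}}$ entails $q$ if and only if the final state is unreachable.

The problem is aligned because $h$ determines the subgoal tuple on both sides. Every subgoal variable is a proper subterm of the first goal argument, so the system is ranked. No rule restricts its subgoal variables, so it is non-filtering.

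For the monadic class, add $p_0(h)\leftarrow p_{\mathrm{fin}}(\mathbf x)$ and use instead the right rules

$$\mathit{bad}(\tau(\mathbf x))\leftarrow\mathit{bad}(h)\quad\text{for every }\tau,$$

$$\mathit{bad}(\tau(\mathbf x[a_j/b_j]))\leftarrow\top\quad\text{for every }\tau\text{ that decrements counter }j.$$

These detect a decrement of a counter whose value is zero. So $p_0$ entails $\mathit{bad}$ if and only if the final state is unreachable. Since ACKERMANN is closed under complement, both classes are hard. ∎

### A.12 Proof of Theorem 6

Extend the machines of A.11 with zero tests. Unreachability of the final state is then not recursively enumerable [12]. A transition $\tau$ that tests counter $j$ is encoded as before, with $\mathbf t_\tau$ leaving the numerals unchanged. It remains to exclude, or to detect, the paths on which a test fails. We treat each such $\tau$ as follows.

1. Add the equation $a_j\approx b_j$ to the left rule for $\tau$.

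2. In the monadic class, add $\mathit{bad}(\tau(\mathbf x))\leftarrow a_j\not\approx b_j$. In the aligned class, add
$$q(\mathbf x)\leftarrow h\approx\tau(\mathbf y)\wedge a_j\not\approx b_j,\ u(\mathbf y),\qquad u(\mathbf x)\leftarrow\top.$$

3. Add
$$\mathit{bad}(\tau(\mathbf x))\leftarrow\mathit{lt}(b_j,a_j),\qquad\mathit{lt}(0,s(y))\leftarrow\top,\qquad\mathit{lt}(s(x),s(y))\leftarrow\mathit{lt}(x,y).$$
No run is flagged by these rules. Before the first illegal step of any other path, all counters are nonnegative. If that step is a failed test, then $b_j<a_j$, and it is detected.

4. In the preceding rules, replace each $\mathit{lt}(t,t')$ by $\mathit{lt}'(f(t,t'))$, where $\mathit{lt}'$ is unary and $f$ is a binary constructor.

In each case the problem is valid exactly when the final state is unreachable.

For the last claim, use the fixed constructors $0,s,f$. Write $\tau(\mathbf x)$ as a list, built with $f$, of a numeral naming $\tau$ followed by $\mathbf x$. Expand the term algebra by a binary function $\delta$ with value $0$ on equal arguments and $s(0)$ otherwise. This function is definable, so the interpretation is effective.

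Replace the disequation in the aligned version of case 2 by $\delta(a_j,b_j)\approx s(0)$. The resulting problems are aligned, with constructive left rules and equational right rules. The valid ones are not recursively enumerable, whereas the provable ones are. Hence the conclusion of Theorem 3 fails, and this interpretation cannot be equationally Noetherian. ∎
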